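# The price of an unknown volatility when estimating the mean in (auto-)regressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost, in empirical norm, when the mean $b$ of the Gaussian model $Y_i=b(X_i)+\sigma(X_i)\varepsilon_i$ is estimated without knowing $\sigma$. The mean lies in a known ball of $\mathcal B_{\alpha,\infty,\infty}$. The variance lies in a ball of $\mathcal B_{\beta,p,\infty}$, $\beta>1/p$, and may approach zero. For an i.i.d. design with density bounded above and below, we compare an estimator, for each $\sigma$ separately, with the minimax estimator that knows $\sigma$. Up to logarithms and a negligible remainder, the smallest risk ratio that can be guaranteed is $n^\kappa$, where
$$\kappa=\frac{\alpha\,(2\alpha+1/p-\beta)_+}{(1+\max(\alpha,1))(2\alpha+1)+1/p}.$$
For $p=2$, the loss is therefore at most a power of $\ln n$ if and only if $\beta\ge2\alpha+1/2$. Both bounds extend to geometrically mixing autoregressions, with an explicit benchmark that is attained, up to logarithms, when $\sigma$ is known. The least favourable examples have a high signal-to-noise ratio.

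**Keywords.** Nonparametric regression, Autoregression, Heteroscedasticity, Oracle inequality, Lower bound.

## 1 Introduction

### 1.1 The problem

Consider observations
$$Y_i=b(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $Y_i=X_{i+1}$ in the autoregressive case. The mean is to be estimated on $A=[0,1]$, with loss
$$\|\hat b-b\|_n^2=\frac1n\sum_{i=1}^n\big(\hat b(X_i)-b(X_i)\big)^2\,\mathbf 1_A(X_i).$$

Comte and Rozenholc (2002) estimate $b$ by unweighted penalized least squares, and then estimate $\sigma^2$. Their rate for $b$ is minimax, so it cannot be improved in the worst case over $\sigma$. For a particular $\sigma$, much more may be possible. If $b$ is constant on a bin with $N$ observations, the unweighted mean has variance $N^{-2}\sum\sigma^2(X_i)$. The optimally weighted mean has variance $(\sum\sigma^{-2}(X_i))^{-1}$, which can be far smaller. In their simulations, Comte and Rozenholc try both the true weights and a second stage with estimated weights, and they find that second stage unstable.

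We determine how close any procedure can come to one that knows $\sigma$. The answer has the following heuristic explanation. Put $\bar\alpha=\max(\alpha,1)$ and take a window of length $H=N/n$.

- Noise of variance $s^2=NH^{2\alpha}$ masks a bump of $b$ of height $H^\alpha$.
- Suppose that $\sigma$ has narrow dips, and that $m$ observations fall at their bottoms. Knowing $\sigma$ then divides the risk by $m^{2\alpha}$.
- These observations remain hidden among the others as long as $m^{1+\bar\alpha}\le\sqrt N$.
- Two observations at the bottom of one dip give each other away. To prevent this, there must be $m^2$ dips, each hit with probability $1/m$.
- The Besov ball contains such a variance when $s^2n^{\beta-1/p}m^{2/p}\le1$.

Solving these relations gives $m^{2\alpha}=n^\kappa$. We prove that this loss occurs and that, up to logarithms, no configuration is worse.

### 1.2 Bibliographic remarks

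The opposite question, the effect of an unknown mean on variance estimation, has been studied extensively. Comte and Rozenholc (2002) reach the optimal rate for $\sigma^2\in\mathcal B_{\beta,2,\infty}$ when $\alpha\ge2\beta+1/2$. Minimax rates on Hölder classes are due to Wang et al. (2008) for fixed design and to Shen et al. (2020) for random design.

For the mean, the classical results are positive. When $\sigma$ is fixed, regular and bounded away from zero, not knowing it costs nothing asymptotically. See Carroll (1982) and Robinson (1987) for linear models, and Efromovich and Pinsker (1996) for nonparametric regression. Baby et al. (2023) give non-asymptotic bounds with a parametric volatility.

Polynomial losses are known for a constant mean and unrelated variances (Chierichetti et al., 2014; Liang and Yuan, 2020; Compton and Valiant, 2024). Compton and Schramm (2026) study linear regression with such variances. In these works the variance is not a smooth function of the covariate, so neighbouring observations say nothing about it. We know of no earlier result giving the smoothness at which the loss disappears, or its size below that level.

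We borrow several ideas. Our tests adapt the balance tests of Compton and Valiant (2024). Their treatment of bivariate samples, where one coordinate filters the other, suggested Claim 2 below. Confidence bands from multiscale sign tests appear in Dümbgen and Johns (2004). The exponent $1/(1+\alpha)$ for a curve hidden among scattered points appears in Arias-Castro et al. (2006). Our lower bound uses fractional moments, as in the study of pinning models (Derrida et al., 2009).

Section 2 defines the estimator and Section 3 states the results. Section 4 constructs the example behind the lower bound. The remaining proofs are in Section 5.

## 2 The estimation procedure

### 2.1 Assumptions on the functions

Fix an integer $r$, and let $\mathcal P$ be the space of polynomials of degree less than $r$. Let $0<\alpha<r$, $1\le p\le\infty$, $1/p<\beta<r$ and $L>0$. With $\omega_r$ the modulus of smoothness of order $r$, set
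$$\mathcal B_{\beta,p}(L)=\{f\in C(A):\ \|f\|_\infty\le L,\ \omega_r(f,t)_p\le Lt^\beta\text{ for all }t>0\}.$$
We assume that, on $A$,
$$b\in\mathcal B_{\alpha,\infty}(L),\qquad \sigma^2\in\mathcal B_{\beta,p}(L).\tag{2.1}$$
Write $\gamma=\beta-1/p$, $\ell=\lceil\ln n\rceil$ and $m_*=n^{\kappa/(2\alpha)}$, with $\kappa$ as in the abstract. Then
$$m_*^{(2+2\bar\alpha)(2\alpha+1)+2/p}=n^{(2\alpha-\gamma)_+}.\tag{2.2}$$

### 2.2 Assumptions on the model

**A1** The sequence $(X_i,Y_i)$ is strictly stationary and absolutely regular, with mixing coefficient at lag $k$ at most $M_0e^{-\theta k}$, where $\theta>0$.

**A2** The density $h_X$ of $X_1$ satisfies $0<h_0\le h_X\le h_1$ on $A$.

**A3** Each $\varepsilon_i$ is standard Gaussian and independent of $X_i$.

By the *i.i.d. model* we mean the case of independent pairs, with a given density $h_X$ supported on $A$. The positive constants $c,C$ depend only on $\alpha,\beta,p,r,L$ and the constants in A1 and A2. All statements are for $n\ge n_0$, where $n_0$ depends on the same quantities.

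### 2.3 First step: selecting parts of the design

Divide $A$ into dyadic *cells* of length $h\in[\ell^5/n,2\ell^5/n)$. Group them into dyadic *blocks* of $K\in[\ell^7,2\ell^7)$ cells. Observations with $i\le n/3$ are called *pilot* observations. Their residuals from $P\in\mathcal P$ are the numbers $|Y_i-P(X_i)|$. For $t>0$, define two sets:

- $G(P,t)$ is the union of the cells containing a pilot residual at most $2t$.
- $G'(P,t)$ is the union of the blocks that contain both a cell whose pilot residuals are all at most $2\ell t$, and a pilot residual larger than $\ell^3t$.

Let $\mathcal G$ consist of $A$ and all these sets. They are determined by the signs of $O(n)$ affine functions of $(P,t)$, so $|\mathcal G|\le n^C$.

### 2.4 Second step: testing candidate means

For $E\subset\mathbb R^2$, let $\widehat M(E)$ count the indices $i>2n/3$ with $(X_i,Y_i)\in E$. For a closed dyadic interval $J$, and for $G\in\mathcal G$, $P\in\mathcal P$ and $0\le a<a'$, put
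$$E^\pm=\{(x,y):\ x\in J\cap G,\ a<\pm(y-P(x))<a'\}.$$
Let $\mathcal C$ be the set of $g\in\mathcal B_{\alpha,\infty}(L)$ such that, for all these choices,
$$\begin{aligned}g>P\text{ on }J&\ \Longrightarrow\ \widehat M(E^-)^{1/2}\le\widehat M(E^+)^{1/2}+2\ell^2,\\ g<P\text{ on }J&\ \Longrightarrow\ \widehat M(E^+)^{1/2}\le\widehat M(E^-)^{1/2}+2\ell^2.\end{aligned}$$
For every $i\le n$ with $X_i\in A$, define
$$\tilde b(X_i)=\text{the point of }\Big[\inf_{g\in\mathcal C}g(X_i),\ \sup_{g\in\mathcal C}g(X_i)\Big]\text{ closest to }Y_i.$$
Set $\tilde b=0$ if $\mathcal C$ is empty. The estimator uses $\alpha$, $L$ and $r$, but neither $\beta$ nor $p$.

## 3 The theoretical results

### 3.1 Known volatility

For $S\subset A$, $t>0$ and $k=1,2$, let
$$F_k(S,t)=n\int_S\min\{1,t/\sigma(x)\}^k\,dx.$$
Call an interval $J$ *poor* if $F_2(J,|J|^\alpha)\le1$. Subintervals of poor intervals are poor, and so is every interval of length at most $1/n$. Let $w_\sigma(x)>1/(2n)$ be the length of the largest poor dyadic interval containing $x$. Our benchmark is
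$$Q_n(\sigma)=\int_A\min\{\sigma^2(x),\,w_\sigma(x)^{2\alpha}\}\,dx.$$
In the i.i.d. model, let $R_n(\sigma)$ be the minimax risk over $b\in\mathcal B_{\alpha,\infty}(L)$ when $\sigma$ is known.

**Proposition 3.1.** *Let $\sigma$ be measurable, with $\sigma^2\le L$ on $A$.*

*(i) Under A1–A3, an estimator that uses $\sigma$ has risk at most $C\ell^CQ_n(\sigma)+Ce^{-c\ell^2}$ for all $b\in\mathcal B_{\alpha,\infty}(L)$.*

*(ii) In the i.i.d. model, $R_n(\sigma)\ge c\,Q_n(\sigma)$.*

### 3.2 Unknown volatility

**Theorem 3.1.** *Under (2.1) and A1–A3,*
$$\mathbb E\|\tilde b-b\|_n^2\le C\ell^C\,n^\kappa\,Q_n(\sigma)+Ce^{-c\ell^2}.$$

**Theorem 3.2.** *Let $\beta<2\alpha+1/p$. Consider either the i.i.d. model or the stationary autoregression with i.i.d. standard Gaussian errors. There is a sequence $v_n\ge n^{-2\alpha-1}$ with the following property. For every estimator $\hat b$ there is a pair $(b,\sigma)$ satisfying (2.1), with $\sigma>0$, such that*
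$$Q_n(\sigma)\le C\ell^{6\alpha}v_n\qquad\text{and}\qquad\mathbb E\|\hat b-b\|_n^2\ge c\,\ell^{-4}n^\kappa v_n.$$
*In the autoregressive case, the pair satisfies A1 and A2 with $M_0=2$, $\theta=(\ln2)/2$, $h_0=1/10$ and $h_1=1$.*

Combining these three statements gives the exact price.

**Corollary 3.1.** *Fix $k\ge2\alpha+1$. In the i.i.d. model,*
$$c\,\ell^{-C}n^\kappa\ \le\ \inf_{\hat b}\ \sup_{(b,\sigma)\text{ as in (2.1)}}\ \frac{\mathbb E\|\hat b-b\|_n^2}{R_n(\sigma)+n^{-k}}\ \le\ C\ell^Cn^\kappa.$$

When $\kappa=0$, the left inequality follows by fixing a constant $\sigma>0$ in the ball.

**Comments. 1.** For $p=2$, the variance class of Comte and Rozenholc, $\kappa$ vanishes exactly when $\beta\ge2\alpha+1/2$. This is their condition with the two indices exchanged. The symmetry is formal, since theirs is a sufficient condition for one estimator of $\sigma^2$, and our class of means is of Hölder type. Throughout their range $\beta>1/2$, $\alpha\ge2\beta+1/2$, one has $\kappa>3/7$. No reweighting scheme avoids this loss.

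**2.** The results concern guarantees that are uniform in $\sigma$. For a fixed continuous $\sigma\not\equiv0$, $Q_n(\sigma)$ has the usual order $n^{-2\alpha/(2\alpha+1)}$. Our examples have $\sup_A\sigma^2\le n^{-\gamma}$, and the risk levels in Theorem 3.2 are below $1/n$. They constrain ratios to an oracle, and do not contradict inequalities with an additive remainder of order $1/n$.

**3.** We have not optimized the logarithms, and we do not claim that $\tilde b$ is fast to compute.

## 4 The least favourable example

Assume $\gamma<2\alpha$, so that $m_*$ is a positive power of $n$. Set
$$u=\frac1{m_*},\qquad N=\lceil u^{-2-2\bar\alpha}\rceil,\qquad H=\frac Nn,\qquad v_n=H(uH)^{2\alpha},$$
$$\delta=\frac{H^\alpha}{\ell^2},\qquad s=\ell\sqrt N\,\delta,\qquad s_0=n^{-\alpha-1},\qquad \nu=\frac1{\ell^2u^2N}.$$
By (2.2), $H\to0$, $uH\ge1/n$, $s_0\le s$ and
$$s^2u^{-2/p}n^\gamma\le C\ell^{-2}.\tag{4.1}$$
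Outside $A$, take $b=0$ and $\sigma=1$.

**The volatility.** Let $\chi:\mathbb R\to[0,1]$ vanish on $(-\infty,0]$, equal $t^\gamma$ on $[0,1/12]$ and equal $1$ on $[1/6,\infty)$. Choose it smooth on $(0,\infty)$, with $\chi(t)\ge t^\gamma$ on $[0,1]$.

Divide $[0,H]$ into $N$ *sites* of length $1/n$. Independently, each site receives a *dip* with probability $\nu$. The centre $z$ of a dip is uniform on the middle third of its site. On $A$, put $\sigma^2=s_0^2+(s^2-s_0^2)\Xi$, where
$$\Xi(x)=\begin{cases}1&\text{on a site without a dip},\\ \chi(n|x-z|-u)&\text{on a site with a dip centred at }z,\\ \chi(N+1-nx)&\text{for }x>H.\end{cases}$$

**The mean.** Let $\psi$ be smooth and supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[1/3,2/3]$. Let the $U_{jk}$ be independent and uniform on $[-1,1]$, independent of $\sigma$, and set
$$f(x)=\frac{1-2^{-\alpha}}{24}\,\delta\sum_{j\ge0}2^{-j\alpha}\sum_{k=0}^{3(2^j-1)}U_{jk}\,\psi\Big(\frac{2^jx}H-\frac k3\Big).$$
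Then $|f|\le\delta/8$, and $f$ vanishes outside $[0,H]$. For $\tau\in\{0,1\}$, put on $A$
$$b=-L/2+b_\tau,\qquad b_\tau(x)=\tfrac12\tau\delta\,\psi(x/H)+f(x).$$

**Lemma 4.1.** *With probability tending to one, (2.1) holds and $Q_n(\sigma)\le C\ell^{6\alpha}v_n$.*

*Proof.* For the mean,
$$\omega_r(b,t)_\infty\le C\delta\sum_j2^{-j\alpha}\min\{1,(2^jt/H)^r\}\le C\ell^{-2}t^\alpha.$$

By Markov's inequality, there are at most $u^{-2}$ dips with probability at least $1-\ell^{-2}$. For $t\le1$, an $r$-th difference of $\chi$ with step $t$ is $O(t^\gamma)$ on $|x|\le2rt$ and $O(t^rx^{\gamma-r})$ for $x>2rt$. Since $\beta<r$, this gives $\omega_r(\chi,t)_p\le Ct^\beta$. For $t\le1/n$, the differences produced by the various dips have supports with bounded overlap, so
$$\omega_r(\sigma^2,t)_p\le Cs^2u^{-2/p}n^\gamma t^\beta.$$
For $t>1/n$ we have $\omega_r(\sigma^2,t)_p\le Cs^2(u^{-2}t)^{1/p}$, which implies the same bound. Now (2.1) follows from (4.1).

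Let $w\in[\ell^3uH,2\ell^3uH)$ be a dyadic length. A run of $\lfloor nw/4\rfloor$ consecutive sites contains on average at least $\ell/(5u)$ dips. By Chernoff's bound, with probability tending to one every such run contains at least $1/u$ dips. Each dip has $\sigma=s_0$ on a length $2u/n$, and $\sigma=s_0$ on $[H+1/n,1]$. Every dyadic interval of length $w$ thus has $\sigma=s_0\le w^\alpha$ on a set of measure at least $2/n$, and is not poor. Hence $w_\sigma<w$ and
$$Q_n(\sigma)\le2Hw^{2\alpha}+s_0^2\le C\ell^{6\alpha}v_n.\qquad\square$$

## 5 Proofs

We write $a\lesssim a'$ for $a\le C\ell^Ca'$.

### 5.1 Preliminaries

Let $e(f,J)=\min_{P\in\mathcal P}\sup_J|f-P|$. There is a constant $L_1\ge\max(1,L)$ such that, for every dyadic length $w$ and all $g\in\mathcal B_{\alpha,\infty}(L)$,
$$\max_{|J|=w}e(g,J)\le L_1w^\alpha,\qquad\Big(\sum_{|J|=w}e(\sigma^2,J)^p\Big)^{1/p}\le L_1w^\gamma.\tag{5.1}$$
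Here $J$ is dyadic, and the sum is a maximum if $p=\infty$.

To see this, recall that there are piecewise polynomials $S_j$ on the dyadic partition of mesh $2^{-j}$ with $\|\sigma^2-S_j\|_p\le C\omega_r(\sigma^2,2^{-j})_p$ (DeVore and Lorentz, 1993, Chapters 6 and 7). By equivalence of norms on $\mathcal P$, the suprema of $|S_{j+1}-S_j|$ on its pieces form a vector of $p$-norm at most $C2^{-j\gamma}$. Summing over $2^{-j}\le w$ gives the second bound. The first is the same argument with $p=\infty$.

We also use Markov's polynomial inequality and its immediate consequence. For $P\in\mathcal P$,
$$\sup_J|P'|\le\frac{2r^2}{|J|}\sup_J|P|,\qquad |P|\ge\tfrac12\sup_J|P|\ \text{ on a subinterval of length }\frac{|J|}{4r^2}.\tag{5.2}$$

**Lemma 5.1.** *Let $T$ be a set of at most $n$ consecutive indices. Let $\widehat M_T(E)$ count the $i\in T$ with $(X_i,Y_i)\in E$, and let $M_T(E)$ be its expectation. Suppose that a class $\mathcal E$ picks out at most $n^C$ subsets of any $2n$ points. Under A1, with probability at least $1-Ce^{-c\ell^2}$,*
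$$|\widehat M_T(E)^{1/2}-M_T(E)^{1/2}|\le\ell^2\quad\text{for all }E\in\mathcal E.$$
*The same holds for the sums over $T$ of $n^C$ fixed functions with values in $[0,1]$.*

*Proof.* For an i.i.d. sample of size $k$ and a class with shatter coefficient $S$, the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) gives
$$\mathbb P\Big(\sup_E\frac{|P_k(E)-P(E)|}{\max\{P_k(E),P(E)\}^{1/2}}>x\Big)\le8S(2k)e^{-kx^2/4}.$$
Split $T$ into its $\ell^2$ residue classes modulo $\ell^2$. The law of each subsample is within $nM_0e^{-\theta\ell^2}$ of a product law in total variation. Taking $x=\ell/\sqrt k$ bounds the difference of square roots by $\ell$ in each subsample. The triangle inequality in $\mathbb R^{\ell^2}$ gives the bound $\ell^2$ for $T$. For functions, apply this to their level sets and use the triangle inequality in $\mathbb L_2[0,1]$. $\square$

### 5.2 Proof of Theorem 3.1

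If $\gamma>2\alpha$, then (5.1) remains true with $2\alpha$ in place of $\gamma$. We may therefore assume $\gamma\le2\alpha$.

A *window* is a dyadic interval $I$ that is a union of blocks. In this subsection, we attach to it
$$H=|I|,\qquad\delta=10L_1H^\alpha,\qquad\mathcal T=\{2^k\delta:\ 0\le k\le\lceil\alpha\log_2n\rceil\}.$$
Note that $\max\mathcal T\ge\sup_A\sigma$. Fix $P_I\in\mathcal P$ with $|b-P_I|\le\delta/10$ on $I$, and write $G_t=G(P_I,t)$. For the cells $C_j\subset I$, put
$$a_j(t)=F_1(C_j,t),\qquad d_j(t)=n|C_j\cap\{\sigma\le t\}|.$$
For $t\ge\delta$ we have $d_j(t)\le a_j(t)\le(t/\delta)a_j(\delta)$.

Let $M(E)$ be the expectation of $\widehat M(E)$ for a fixed set $E$. There is an event $\Omega$ of probability at least $1-Ce^{-c\ell^2}$ on which the following hold.

- **(O1)** $|\widehat M(E^\pm)^{1/2}-M(E^\pm)^{1/2}|\le\ell^2$ for all the sets of Section 2.4.
- **(O2)** $\max_i|\varepsilon_i|\le\ell$, and each cell contains at most $C\ell^5$ design points.
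- **(O3)** Let $P\in\mathcal P$ and $t>0$. A cell on which $\sigma\ge t$ has a pilot residual larger than $t$. A cell on which $\sigma\le t$ and $|b-P|\le t$ lies in $G(P,t)$.
- **(O4)** For every window, every $t\in\mathcal T$, and each choice $c_j=a_j(t)$, $a_j(\delta)$ or $d_j(t)$,
$$\sum_{C_j\subset G_t}c_j\lesssim1+\sum_ja_j(t)c_j,\qquad\sum_ja_j(t)c_j\lesssim1+\sum_{C_j\subset G_t}c_j.$$

For (O1), the first and last thirds of the sample are independent up to an error $Ce^{-cn}$ in total variation, so Lemma 5.1 applies given $\mathcal G$. Property (O2) follows from Gaussian tails and Lemma 5.1. In (O3), the relevant expected counts are at least $c\ell^5>\ell^4$, so the counts are positive.

For (O4), apply Lemma 5.1 to the pilot sum of
$$(nh)^{-1}\sum_jc_j\mathbf 1_{C_j}(x)\,\mathbf 1\{|y-P_I(x)|\le2t\}.$$
Its expectation is of order $(nh)^{-1}\sum_ja_j(t)c_j$. By (O2), the sum itself lies between $(nh)^{-1}$ and $C$ times $\sum_{C_j\subset G_t}c_j$.

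From now on we work on $\Omega$. If $b>P$ on $J$, then $M(E^-)\le M(E^+)$, because the noise is symmetric and unimodal. The case $b<P$ is symmetric. Hence $b\in\mathcal C$.

Call a window *undecided* if some $g\in\mathcal C$ satisfies $|g-b|\ge\delta$ throughout it. In Claims 1 to 4, $I$ is undecided. By continuity and symmetry we may suppose $g-b\ge\delta$ on $I$.

**Claim 1.** *Let $J\subset I$ be dyadic, with $e(b,J)\le\eta\le\delta/10$ and $\eta>0$. Let $G\in\mathcal G$ and $S=J\cap G$. Then*
$$n|S\cap\{\sigma\le t\}|\lesssim(t/\eta)\,F_1(S,t)^{1/2}\qquad(t\ge\eta),\tag{5.3}$$
$$F_1(S,\eta)\lesssim1+(\eta/\delta)\,F_1(S,\delta).\tag{5.4}$$

*Proof.* Whenever $g>P$ on $J$, (O1) gives $M(E^-)^{1/2}\le M(E^+)^{1/2}+4\ell^2$. Therefore
$$M(E^-)-M(E^+)\le8\ell^2M(E^-)^{1/2},\qquad M(E^-)\le2M(E^+)+32\ell^4.\tag{5.5}$$
Choose $P_0\in\mathcal P$ with $|b-P_0|\le\eta$ on $J$, and write $\xi=\sigma(x)\varepsilon$.

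First take $P=P_0+2\eta$ and $(a,a')=(0,7t)$. Then $y=P(x)-b(x)\in[\eta,3\eta]$. Given $x\in S$, the probability of $E^-$ minus that of $E^+$ equals
$$\mathbb P(|\xi|<y)-\mathbb P(7t-y<\xi<7t+y).$$
This is nonnegative. If $\sigma(x)\le t$, it is at least $(1-e^{-1/2})\mathbb P(|\xi|<y)\ge c\eta/t$, because $7t-y\ge y+t$. Also $M(E^-)\le CF_1(S,t)$. The first part of (5.5) gives (5.3).

Next take $P=P_0+\delta/2$ and $(a,a')=(\delta/2-2\eta,\ \delta/2+2\eta)$. The event $E^-$ includes $|\xi|<\eta$, so $M(E^-)\ge cF_1(S,\eta)$. The event $E^+$ confines $\xi$ to an interval of length $4\eta$ in $[\delta/2,\infty)$, so $M(E^+)\le C(\eta/\delta)F_1(S,\delta)$. The second part of (5.5) gives (5.4). $\square$

The next claim expresses the fact that two accurate observations in one cell would be detected.

**Claim 2.** *We have $\sum_ja_j(\delta)^2\lesssim1$. Consequently, if $S\subset I$ is any union of $k$ cells and $t\in\mathcal T$,*
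$$F_1(S,\delta)\lesssim\sqrt k,\qquad F_1(I\cap G_t,\delta)\lesssim t/\delta.\tag{5.6}$$

*Proof.* Let $V=\max_{t\in\mathcal T}(\delta/t)^2\sum_jd_j(t)^2$. Since $a_j(\delta)\le2\sum_{t\in\mathcal T}(\delta/t)d_j(t)$, we have $\sum_ja_j(\delta)^2\lesssim V$. Take a maximizing $t$ and put $S=I\cap G_t$. By (O4),
$$F_1(S,t)\lesssim1+\sum_ja_j(t)^2\lesssim(t/\delta)^2(1+V).$$
By (O4) again, and (5.3) with $J=I$ and $\eta=\delta/10$,
$$(t/\delta)^2V\le\sum_ja_j(t)d_j(t)\lesssim1+n|S\cap\{\sigma\le t\}|\lesssim(t/\delta)^2(1+V)^{1/2}.$$
Thus $V\lesssim1$. The first bound in (5.6) follows by Cauchy–Schwarz, and the second by (O4) with $c_j=a_j(\delta)$. $\square$

**Claim 3.** *Let $m$ be a power of two and $G\in\mathcal G$. If $F_1(I\cap G,\delta)\lesssim m^{1+\bar\alpha}$, then $F_2(I\cap G,(H/m)^\alpha)\lesssim m$.*

*Proof.* Suppose $\alpha\le1$. Use (5.3) with $S=I\cap G$ and $\eta=\delta/10$, together with $F_1(S,t)\le(t/\eta)F_1(S,\eta)$. This gives
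$$F_2(S,\eta)=\int_\eta^\infty\frac{2\eta^2}{t^3}\,n|S\cap\{\sigma\le t\}|\,dt\lesssim F_1(S,\eta)^{1/2}\lesssim m.$$
Suppose $\alpha>1$. Sum (5.4) over the $m$ dyadic subintervals of length $H/m$, with $\eta=L_1(H/m)^\alpha$. This gives
$$F_2(I\cap G,\eta)\le F_1(I\cap G,\eta)\lesssim m+m^{-\alpha}m^{1+\alpha}.$$
In both cases $\eta\ge(H/m)^\alpha$. $\square$

**Claim 4.** *Let $m$ be the smallest power of two that is at least $\min\{m_*,(nH)^{1/(2+2\bar\alpha)}\}$. Then*
$$F_2(I,(H/m)^\alpha)\lesssim m.\tag{5.7}$$

*Proof.* Put $N=m^{2+2\bar\alpha}$. If $N\ge nH$, apply (5.6) and Claim 3 with $G=A$. We may thus assume $H/N>1/n$ and $m\ge m_*$.

Let $w_0=\max(H/N,Kh)\lesssim H/N$. By (2.2),
$$w_0^\gamma m^{-2/p}\lesssim(H/N)^{2\alpha}n^{2\alpha-\gamma}m^{-2/p}\le NH^{2\alpha}.$$
Let $t_*$ be the smallest element of $\mathcal T$ with $t_*^2\ge32L_1w_0^\gamma m^{-2/p}$, or $\max\mathcal T$ if there is none. Then $t_*/\delta\lesssim\sqrt N$. By (O3), the cells on which $\sigma\le t_*$ lie in $G_{t_*}$. By (5.6) and Claim 3, they contribute $\lesssim m$ to (5.7).

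Now fix $t\in\mathcal T$ with $t>t_*$. As $|\mathcal T|\le C\ell$, it suffices to bound the contribution of the cells with $t/2<\sup\sigma\le t$. Call a dyadic interval $J$ *rough* if $e(\sigma^2,J)>t^2/32$. By (5.1), there are at most $m^2$ rough intervals of each length $w\le w_0$. We distinguish three kinds of cells.

*(a) Cells in rough blocks.* There are at most $Km^2$ of them. By (5.6) they contribute $\lesssim m$.

*(b) Cells with $\inf\sigma\ge t/4$.* Here $F_2(C_j,\delta)\le16nh\,\delta^2/t^2\le16a_j(\delta)^2$. By Claim 2 they contribute $\lesssim1$.

*(c) The remaining cells.* We show that they lie in $G'=G'(P_I,t)$, and that $I\cap G'$ has $\lesssim N$ cells. Then (5.6) and Claim 3 finish the proof.

On the block of such a cell, $\sigma^2$ is within $t^2/32$ of a polynomial $\pi$. The oscillation of $\pi$ on the cell is at least $t^2/4-t^2/16-t^2/16=t^2/8$. By (5.2), the supremum of $|\pi|$ on the block is at least $Kt^2/(16r^2)$, and $|\pi|\ge Kt^2/(32r^2)$ on some whole cell. On that cell $\sigma\ge\ell^3t$, so by (O3) it has a pilot residual larger than $\ell^3t$. On the original cell, all residuals are at most $2\ell t$ by (O2). Hence the block lies in $G'$.

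Conversely, by (O3) and (O2), each block of $I\cap G'$ contains a point where $\sigma<2\ell t$ and a point where $\sigma>3\ell t$. Let $\mathcal J$ be the family of maximal intervals among the non-rough dyadic subintervals of $I$ with length in $[Kh,w_0]$. At most $2N$ of them have the largest allowed length, and each of the others has a rough parent. So $|\mathcal J|\le2N+C\ell m^2\lesssim N$.

The blocks not covered by $\mathcal J$ are rough, so there are at most $m^2$ of them. On $J\in\mathcal J$, the polynomial approximating $\sigma^2$ crosses the level $6\ell^2t^2$ inside every block of $J\cap G'$. There are thus at most $r$ such blocks in $J$. This proves that $I\cap G'$ has $\lesssim N$ cells. $\square$

**End of the proof.** Let $I$ be undecided. By (5.7), there is a power of two $m'\ge m$ with $m'\lesssim m$ and $F_2(I,(H/m')^\alpha)\le m'/2$. At least half of the dyadic subintervals of length $w=H/m'$ are then poor.

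Since $m\le2(nH)^{1/4}$, there is a constant $C_0\ge13$ such that $nH\ge\ell^{C_0}$ implies $nw\ge2$. On a poor interval of length $w$ we have $w_\sigma\ge w$, and $\sigma>w^\alpha$ outside a set of measure $1/n\le w/2$. As $m\le2m_*$, every undecided window with $nH\ge\ell^{C_0}$ satisfies
$$H^{2\alpha+1}\lesssim n^\kappa\int_I\min(\sigma^2,w_\sigma^{2\alpha}).\tag{5.8}$$

Let $\Delta(x)=\sup_{g\in\mathcal C}|g(x)-b(x)|$. Since $b\in\mathcal C$, the definition of $\tilde b$ and (O2) give
$$|\tilde b(X_i)-b(X_i)|\le\min\{\Delta(X_i),\ \ell\sigma(X_i)\}.$$
Call a dyadic interval $J$ *large* if $|J|\ge\ell^{C_0+1}/n$ and $\sup_J\Delta>26L_1|J|^\alpha$. The interval $A$ is not large, so $\Delta\le C|J|^\alpha$ on each maximal large interval $J$.

On a large $J$, choose $g\in\mathcal C$ with $\sup_J|g-b|>26L_1|J|^\alpha$. Since $e(g-b,J)\le2L_1|J|^\alpha$, (5.2) yields a dyadic $I\subset J$ with $|I|\ge|J|/(16r^2)$ on which $|g-b|\ge10L_1|J|^\alpha$. This $I$ is an undecided window, and (5.8) applies to it. By (O2), the maximal large intervals therefore contribute at most
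$$C\sum_J|J|^{2\alpha+1}\lesssim n^\kappa Q_n(\sigma)$$
to the loss.

Outside these intervals, $\Delta\lesssim n^{-\alpha}\lesssim w_\sigma^\alpha$. The rest of the loss is thus $\lesssim\|\min(\sigma,w_\sigma^\alpha)\|_n^2$, whose expectation is at most $h_1Q_n(\sigma)$. On $\Omega^c$ the loss is at most $4L^2$. $\square$

### 5.3 Proof of Proposition 3.1

(i) Use the procedure of Section 2.4 with $\mathcal G=\{\{\sigma\le t\}:t>0\}$. This family is nested, so (O1), (O2) and Claim 1 remain valid. On an undecided window, apply (5.3) to $S=I\cap\{\sigma\le t\}$, for which $F_1(S,t)=n|S|$. It gives $n|S|\lesssim t^2/\delta^2$. Summing over $t\in\mathcal T$ yields $F_2(I,\delta)\lesssim1$. So (5.7) holds with $m=1$, and the end of the previous proof applies without the factor $n^\kappa$.

(ii) Let $\mathcal J$ be a finite family of poor intervals with disjoint interiors. Let $\psi_J$ be the function $\psi$ of Section 4 rescaled to $J$. Take $b=\sum_J\vartheta_J|J|^\alpha\psi_J$, where the $\vartheta_J$ are i.i.d. with a squared-cosine density on $[-c,c]$. An $r$-th difference involves at most $r+1$ bumps, so $b\in\mathcal B_{\alpha,\infty}(L)$ for small $c$.

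The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk for a scalar parameter from below by the inverse of the sum of the Fisher informations of the prior and the data. Apply it to $\vartheta_J$, given the design. If $X_i$ lies in the middle third $J^\circ$ of $J$, the Bayes risk at $X_i$ is at least
$$\frac{|J|^{2\alpha}}{C+|J|^{2\alpha}\sigma^{-2}(X_i)+T}\ge c\,e^{-T}\min\{|J|^{2\alpha},\sigma^2(X_i)\},\qquad T=\sum_{k\ne i,\ X_k\in J}\frac{|J|^{2\alpha}}{\sigma^2(X_k)}.$$
Since $J$ is poor, $\mathbb Ee^{-T}\ge(1-h_1/n)^{n-1}\ge c$. Moreover $T$ is independent of $X_i$. Hence
$$R_n(\sigma)\ge c\sum_{J\in\mathcal J}\int_{J^\circ}\min(|J|^{2\alpha},\sigma^2).$$

Apply this first to the maximal poor dyadic intervals of length at least $6/n$. Each integral is then at least $|J|^{2\alpha+1}/6$. Apply it next to three shifted grids of mesh $1/n$ whose middle thirds cover $A$, restricting bumps and integrals to $A$. This gives $R_n(\sigma)\ge c\int_A\min(n^{-2\alpha},\sigma^2)$. The two bounds together prove (ii). $\square$

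### 5.4 Proof of Theorem 3.2

We return to the notation of Section 4. Let the design be a Poisson process on $[0,H]$ with intensity at most $Cn$, and add $L/2$ to the responses. Let $\mathbb P_\tau$ be the law of the data, averaged over $f$ and $\sigma$. Let $\mathbb P_*$ be the law with the same design and independent $\mathcal N(0,s^2)$ responses.

**Lemma 5.2.** *For $\tau=0,1$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(\mathbb P_\tau,\mathbb P_*)\le C/\ell$.*

*Proof.* Let $\varphi_v$ be the $\mathcal N(0,v^2)$ density and put $q=1/\bar\alpha$. Primes denote an independent copy of $(f,\sigma)$, and a subscript $i$ denotes evaluation at $X_i$. Jensen's inequality, given the design and $\sigma$, yields
$$\mathrm{KL}(\mathbb P_\tau,\mathbb P_*)\le\mathbb E\ln\mathbb E_{f,f',\sigma'}\prod_iK_i,\qquad K_i=\int\frac{\varphi_{\sigma_i}(y-b_{\tau,i})\,\varphi_{\sigma_i'}(y-b'_{\tau,i})}{\varphi_s(y)}\,dy.$$

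*Step 1: Gaussian integrals.* Recall that $|b_\tau|\le\delta$ and $\sigma\le s$. If $\sigma_i'=s$, then
$$K_i=\exp\Big(\frac{b_{\tau,i}b'_{\tau,i}}{s^2}+\frac{(b'_{\tau,i})^2(\sigma_i^2-s^2)}{2s^4}\Big)\le e^{\delta^2/s^2}.$$
The same bound holds if $\sigma_i=s$.

In general, put $\rho_i^2=\sigma_i^2+\sigma_i'^2$. The numerator in $K_i$ is $\varphi_{\rho_i}(f_i-f_i')$ times a Gaussian density in $y$ with mean in $[-\delta,\delta]$ and variance at most $s^2/2$. Integrating gives $K_i\le e^{\delta^2/s^2}\,4s\,\varphi_{\rho_i}(f_i-f_i')$.

The factors $e^{\delta^2/s^2}$ contribute at most $CN\delta^2/s^2=C\ell^{-2}$. Since the sites are independent under $\sigma'$,
$$\mathrm{KL}\le C\ell^{-2}+\mathbb E\ln\mathbb E_{f,f'}\prod_{\text{dips of }\sigma}\Big(1+\nu\,\mathbb E_{z'}\prod_{X_i\text{ in the site}}4s\,\varphi_{\rho_i}(f_i-f_i')\Big).\tag{5.9}$$
Here $z'$ is the centre of a dip of $\sigma'$ in the same site.

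For a dip of $\sigma$ centred at $z$, put $t_i=n|X_i-z|$. A design point of its site is *near* if $t_i\le2u$, and *far* otherwise. At a far point $\sigma_i\ge s(t_i/2)^{\gamma/2}$. Since $4s\varphi_\rho\le2s/\rho$, the far points contribute at most
$$\zeta=\prod_{\text{far}}2(2/t_i)^{\gamma/2}$$
to the inner product. Given $\sigma$, this weight is independent of the near points. The exponential formula for Poisson processes and the inequality $q\gamma/2<1$ give
$$\mathbb E(\zeta^q\mid\sigma)\le\exp\Big(C\int_0^1t^{-q\gamma/2}\,dt\Big)\le C.\tag{5.10}$$
The first moment of $\zeta$ need not be bounded, which is why we use the exponent $q$.

*Step 2: dips with $k\ne1$ near points.* The factor of such a dip in (5.9) is at most $(1+\nu\zeta)(2s/s_0)^k$. We have $\ln(1+x)\le x^q/q$ and $\nu^q\le u^2$. Also $\mathbb E(k\mathbf 1_{k\ge2}\mid\sigma)\le Cu^2$. The expected logarithm of the factor is therefore at most $C\ell u^2$. There are $N\nu$ dips on average, so these dips contribute at most $C/\ell$.

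*Step 3: dips with exactly one near point.* Call that point $x$ a *hit*. The event $n|x-z'|\le2u$ has probability at most $12u$. Outside it, $\sigma'(x)\ge su^{\gamma/2}$. The factor of the dip is thus at most
$$1+\nu\zeta\,\big[2u^{-\gamma/2}+48us\,\pi_x(f(x)-f'(x))\big],\tag{5.11}$$
where $\pi_x$ is a probability density bounded by $1/s_0$ that does not depend on $f$ or $f'$. Let $Z$ be the expectation over $f,f'$ of the product of (5.11) over all hits. It remains to bound $\mathbb E\ln Z$.

Consider hits $x_1<\dots<x_k$, and put $x_0=0$,
$$D_i=\min(x_i-x_{i-1},\,H-x_i),\qquad\Gamma(D)=\min\{n^{\alpha+1},(H/D)^\alpha\}\ge1.$$
Let $j$ be the smallest level with $2^{-j}H\le D_k$. Some bump of level $j$ in the series for $f$ equals $1$ at $x_k$ and vanishes at $x_1,\dots,x_{k-1}$. Given $f'$ and all the other coefficients, $f(x_k)$ is then uniform on an interval of length at least $c\delta(D_k/H)^\alpha$. So the conditional expectation of $\pi_{x_k}(f(x_k)-f'(x_k))$ is at most $C\Gamma(D_k)/\delta$.

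Our parameters satisfy $\nu u^{-\gamma/2}\le u^{\bar\alpha}$ and $\nu us/\delta\le u^{\bar\alpha}$. Expand the product defining $Z$, and in each term remove the points one at a time from the right. This gives
$$Z\le1+\sum_{k\ge1}\ \sum_{\text{hits }x_1<\dots<x_k}\ \prod_{i=1}^kCu^{\bar\alpha}\zeta_i\,\Gamma(D_i),$$
where $\zeta_i$ is the weight of the dip containing $x_i$.

Distinct hits lie in distinct sites, and the sites are independent. By (5.10), the intensity of hits weighted by $\zeta^q$ is at most $Cn\nu u$. Using $(\sum a_i)^q\le\sum a_i^q$, we obtain
$$\mathbb EZ^q\le1+\sum_{k\ge1}(Cn\nu u^2)^k\int_{0<x_1<\dots<x_k<H}\ \prod_{i=1}^k\Gamma(D_i)^q\,dx.$$
Now $n\nu u^2=1/(\ell^2H)$. Since $\alpha q\le1$, each successive integration, starting with $x_k$, gives at most
$$2\int_0^H\min(n^{\alpha+1},H/D)\,dD\le C\ell H.$$
Therefore $\mathbb EZ^q\le1+C/\ell$, and $\mathbb E\ln Z\le q^{-1}\ln\mathbb EZ^q\le C/\ell$. $\square$

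**The i.i.d. model.** Take a Poisson design on $A$ with intensity $2nh_X$. The data outside $[0,H]$ are independent of those inside, and their law does not depend on $\tau$. By Lemma 5.2 and Pinsker's inequality, the two mixtures are at total variation distance $o(1)$. With probability tending to one the Poisson sample has at least $n$ points, and we may keep $n$ of them at random. So the two mixtures for $n$ i.i.d. observations are also at distance $o(1)$.

**The autoregression.** From a state outside $A$, the next state is $\mathcal N(0,1)$. On $A$ we have $b\le-L/4$ and $\sigma^2\le n^{-\gamma}$. The transition density from $A$ to $A$ is therefore $o(1/n)$, uniformly over the example.

From any state, the next state lies outside $A$ with probability at least $1/2$. So the two-step kernel dominates $\frac12\mathcal N(0,1)$. The chain thus has a unique stationary law, and after $k$ steps it is within $2^{-\lfloor k/2\rfloor}$ of that law. This gives A1. On $A$, the stationary density lies between $\varphi_1(1)/2$ and $\varphi_1(0)+o(1)$, which gives A2.

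The chain can be simulated from $n$ i.i.d. regression pairs whose design density is proportional to $\varphi_1\mathbf 1_A$. Start from $-1$ at time $1-\ell$. From a state outside $A$, draw a standard Gaussian variable. If it falls in $A$, replace it by the next unused design point, and take the corresponding response as the following state.

The simulation is exact unless one of the responses lies in $A$, which has probability $o(1)$. From time $1$ on, the law of the chain is within $o(1)$ of the stationary one. The simulation does not use $\tau$, so the two autoregressive mixtures are again at distance $o(1)$.

**Conclusion.** In either model, let $\hat b$ be an estimator. Set $\hat\tau=1$ if $\hat b(X_i)+L/2>\delta/4$ for at least half of the design points in $[H/3,2H/3]$, and $\hat\tau=0$ otherwise. For $\tau$ uniform on $\{0,1\}$, we have $\mathbb P(\hat\tau\ne\tau)\ge1/2-o(1)$.

Since $|f|\le\delta/8$, an error forces $|\hat b-b|\ge\delta/8$ at no fewer than half of these points. By Lemma 5.1, there are at least $cN$ such points with probability tending to one. We also discard the event, of probability $o(1)$, on which the conclusion of Lemma 4.1 fails. It follows that some pair $(b,\sigma)$ satisfying that conclusion has
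$$\mathbb E\|\hat b-b\|_n^2\ge c\,\frac Nn\,\delta^2=c\,\ell^{-4}H^{2\alpha+1}=c\,\ell^{-4}n^\kappa v_n.\qquad\square$$

## References

- Arias-Castro, E., Donoho, D.L. and Huo, X., 2006. Adaptive multiscale detection of filamentary structures in a background of uniform random points. Ann. Statist. 34, 326–349.
- Baby, D., Das, A., Nagaraj, D. and Netrapalli, P., 2023. Near optimal heteroscedastic regression with symbiotic learning. arXiv:2306.14288.
- Boucheron, S., Bousquet, O. and Lugosi, G., 2005. Theory of classification: a survey of some recent advances. ESAIM Probab. Statist. 9, 323–375.
- Carroll, R.J., 1982. Adapting for heteroscedasticity in linear models. Ann. Statist. 10, 1224–1233.
- Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S., 2014. Learning entangled single-sample Gaussians. Proc. ACM-SIAM Symposium on Discrete Algorithms.
- Compton, S. and Schramm, T., 2026. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
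- Compton, S. and Valiant, G., 2024. Near-optimal mean estimation with unknown, heteroskedastic variances. Proc. ACM Symposium on Theory of Computing; arXiv:2312.02417.
- Comte, F. and Rozenholc, Y., 2002. Adaptive estimation of mean and volatility functions in (auto-)regressive models. Stochastic Process. Appl. 97, 111–145.
- Derrida, B., Giacomin, G., Lacoin, H. and Toninelli, F.L., 2009. Fractional moment bounds and disorder relevance for pinning models. Comm. Math. Phys. 287, 867–887.
- DeVore, R.A. and Lorentz, G.G., 1993. Constructive Approximation. Springer.
- Dümbgen, L. and Johns, R.B., 2004. Confidence bands for isotonic median curves using sign tests. J. Comput. Graph. Statist. 13, 519–533.
- Efromovich, S. and Pinsker, M., 1996. Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. Statist. Sinica 6, 925–942.
- Gill, R.D. and Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.
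- Liang, Y. and Yuan, H., 2020. Learning entangled single-sample Gaussians in the subset-of-signals model. arXiv:2007.05557.
- Robinson, P.M., 1987. Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. Econometrica 55, 875–891.
- Shen, Y., Gao, C., Witten, D. and Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48, 3589–3618.
- Wang, L., Brown, L.D., Cai, T.T. and Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646–664.
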